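# The Penalized Fischer-Burmeister Function in Newton's Method: Iteration Bounds and an Exponential Separation for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Newton's method for monotone linear complementarity problems, reformulated by the penalized Fischer-Burmeister function of Chen, Chen and Kanzow with a fixed parameter $\lambda\in(0,1)$. Suppose that the problem is solvable and that all variables start at a sufficiently large value $\rho$. A corrected Newton method with positive iterates then reaches residual $\varepsilon$ in $O(n(\log(\rho/\varepsilon)+\varepsilon^{-1/2}))$ iterations, where the constant depends on $\lambda$ only. The plain Newton direction with a componentwise stepsize test needs at most the square of this number, up to logarithmic factors. If the vector $q$ is perturbed by Gaussian noise, both methods identify the exact solution, when there is one, in polynomially many iterations with high probability. These results are due to the penalty term. Without it, the same methods from the same starting point need $2^{n-2}$ iterations on a family of problems that is stable under perturbations of $q$ of constant size. We also show that the exponent $1/2$ is optimal among all NCP-functions of minimum type and all stepsize rules that keep the residual within a constant multiple of its initial value.

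**Key Words:** Linear complementarity problems, NCP-functions, Newton's method, iteration complexity, smoothed analysis, lower bounds.

## 1 Introduction

Let $q\in\mathbb R^n$, and let $M\in\mathbb R^{n\times n}$ be *monotone*, i.e., $x^TMx\ge0$ for all $x$. The *linear complementarity problem* LCP$(M,q)$ asks for a pair $z=(x,y)$ with

$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0.$$

It contains linear and convex quadratic programming. An *NCP-function* is a function $\phi:\mathbb R^2\to\mathbb R$ whose zeros are the nonnegative pairs $(a,b)$ with $ab=0$. Any such function turns LCP$(M,q)$ into a system of equations. The standard examples are $\min\{a,b\}$ and the Fischer-Burmeister function [8]

$$\phi_{FB}(a,b)=a+b-\sqrt{a^2+b^2}.$$

Chen, Chen and Kanzow [3] introduced the penalized version

$$\phi_\lambda(a,b)=\lambda\phi_{FB}(a,b)+(1-\lambda)a_+b_+,\qquad 0<\lambda<1.$$

We also write $\phi_1=\phi_{FB}$, and we consider the system

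$$H_\lambda(z):=\begin{pmatrix}R(z)\\ \Phi_\lambda(z)\end{pmatrix}=0,\qquad R(z):=y-Mx-q,\quad \Phi_\lambda(z):=(\phi_\lambda(x_i,y_i))_{i=1}^n.$$

If the starting point satisfies $R(z)=0$, the Newton directions for this system are those of [3, 6].

In the experiments of [3], the choice $\lambda=0.95$ was much more robust than $\lambda=1$. The authors found the size of the effect surprising, and they suggested that their function is nearly an optimal NCP-function. Their theory gives bounded level sets, but it does not count iterations. This leaves two questions. Can the penalty term provably make Newton's method faster? Can another NCP-function do better?

The complexity results known to us do not answer these questions. Bounds for Levenberg-Marquardt methods applied to a fixed NCP-function [18], and those for the noninterior smoothing methods in [2, 9], involve problem-dependent quantities such as Lipschitz constants, bounds on inverse Jacobians, or powers of the size of the iterates. Polynomial bounds hold for interior-point methods [10, 11, 20] and for certain smoothing methods [5, 19]. These methods drive a barrier or smoothing parameter to zero, so they do not compare one fixed NCP-function with another. A lower bound linear in $n$ for one globalization of the Newton-min method is given in [7].

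We prove the following results. Here $\lambda\in(0,1)$ is fixed, and $\rho$ exceeds both $(1+\|M\|_\infty)/(1-\lambda)$ and the components of some solution.

1. From $x^0=y^0=\rho e$, a Newton method with a correction term reaches $\|H_\lambda\|_\infty\le\varepsilon\le1$ in
$$O\Big(n\Big(\log\frac{2\rho}{\varepsilon}+\frac{\lambda}{\sqrt{(1-\lambda)\varepsilon}}\Big)\Big)$$
iterations, with an absolute constant. The plain damped Newton method with a componentwise stepsize test needs roughly the square of this number (Corollary 3.5).

2. Let $q$ be perturbed by Gaussian noise of size $\sigma\le 1$, and let $\rho$ also bound the solutions of nearby problems. Except with probability $p$, the problem is unsolvable or both methods identify its exact solution after a number of iterations polynomial in $n$, $\|M\|$, $1/\sigma$, $1/p$ and $\log\rho$ (Theorem 4.3).

3. For $\lambda=1$ these statements fail. There are problems, stable under perturbations of $q$ of constant size, on which the corrected method needs $O(n^2)$ iterations with the penalty term and $2^{n-2}$ without it. The lower bound also holds for damped Newton steps with any stepsizes that keep the iterates positive (Theorem 5.5).

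4. For no NCP-function of minimum type can the exponent $1/2$ of $1/\varepsilon$ be lowered, as long as the residual stays comparable to its initial value (Theorem 5.4). In this sense $\phi_\lambda$ is optimal, whereas $\phi_{FB}$ is not.

Our upper bounds need a suitable starting point and a stepsize test that keeps the iterates positive. They do not cover the Armijo rule of [3], and they do not improve on interior-point methods.

Several tools come from earlier work. We follow the global Newton path of Smale [14]. We control the accumulated error of uncorrected steps in the spirit of Monteiro, Adler and Resende [12], and we treat infeasible starting points as Zhang [20] does. Smoothed analysis is due to Spielman and Teng [16], and Section 4 is related to their analysis of termination [15] and to the gap arguments of Beier and Vöcking [1]. Our hard problems use rescalings of Murty's matrix [13]. The link between these tools and $\phi_\lambda$ is identity (1) below.

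Section 2 collects the properties of $\phi_\lambda$ and $H_\lambda$. Section 3 contains the algorithms and their iteration bounds, Section 4 the smoothed analysis, and Section 5 the lower bounds.

We write $\bar\lambda:=1-\lambda$ and $a_+:=\max\{a,0\}$. The vector of ones is $e$, and $e_i$ is the $i$th unit vector. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\partial\phi$ for Clarke's generalized gradient. Constants in $O(\cdot)$ are absolute unless we say otherwise.

## 2 Properties of $\phi_\lambda$ and $H_\lambda$

The function $\phi_\lambda$ is positive exactly on the open positive quadrant, where it is smooth. At a point of this quadrant we denote its value by $\phi$ and its partial derivatives, which are positive, by $\phi_a$ and $\phi_b$. We put

$$g:=\phi_a\phi_b,\qquad \kappa(t):=\frac{\sqrt{\lambda^2+\bar\lambda t}}{t}\quad(t>0).$$

Note that $\kappa(t)$ is decreasing and $t\kappa(t)$ is nondecreasing.

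**Proposition 2.1** *Let $\lambda\in(0,1]$, $a,b>0$, $r=\sqrt{a^2+b^2}$, $f=\phi_{FB}(a,b)$ and $\kappa=\kappa(\phi)$.*

1. *We have*
$$g=\bar\lambda\phi+\lambda^2\frac{f^2}{2r^2}.\tag{1}$$
*In particular, $\bar\lambda\phi\le g\le\kappa^2\phi^2$ and $r^2g\ge\phi^2/2$.*

2. *Let $(a',b')=(a+\Delta a,b+\Delta b)$, let $\omega:=\big(((\phi_a\Delta a)^2+(\phi_b\Delta b)^2)/g\big)^{1/2}$, and suppose that $\kappa\omega\le1/4$. Then $a',b'>0$, $g(a',b')\ge g/9$, and*
$$|\phi_\lambda(a',b')-\phi-\phi_a\Delta a-\phi_b\Delta b|\le7\kappa\sqrt g\,\omega^2.\tag{2}$$

**Proof.** Result 1: The derivatives $f_a=1-a/r$ and $f_b=1-b/r$ lie in $(0,1)$ and satisfy $af_a+bf_b=f$ and $f_af_b=f^2/(2r^2)$. Hence

$$g=(\lambda f_a+\bar\lambda b)(\lambda f_b+\bar\lambda a)=\lambda^2f_af_b+\bar\lambda(\lambda f+\bar\lambda ab).$$

This gives (1) and the two bounds on $g$. Since $r^2\ge2ab$ and $\phi^2\le\lambda^2f^2+2\bar\lambda ab\,\phi$, it also gives $r^2g\ge\phi^2/2$.

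Result 2: Let $u=\phi_a\Delta a/\sqrt g$ and $v=\phi_b\Delta b/\sqrt g$, so that $u^2+v^2=\omega^2$ and $uv=\Delta a\Delta b$. From $a\phi_a\le\phi$ and $b\phi_b\le\phi$ we get

$$b|\Delta a|\le\phi|u|/\sqrt g,\qquad a|\Delta b|\le\phi|v|/\sqrt g.\tag{3}$$

Moreover, $f=2ab/(a+b+r)\le ab/r$. Therefore

$$\frac{|\Delta a|}{a}\le\frac{\phi\,\omega}{ab\sqrt g}\le\Big(\frac{\lambda}{r\sqrt g}+\frac{\bar\lambda}{\sqrt g}\Big)\omega\le\Big(\frac{\sqrt2\lambda}{\phi}+\sqrt{\frac{\bar\lambda}{\phi}}\Big)\omega\le\sqrt3\,\kappa\omega\le\frac12,$$

and likewise $|\Delta b|\le b/2$. Thus $a',b'>0$. In passing to $(a',b')$, the value $f$ shrinks by at most a factor 2, $\phi$ shrinks by at most a factor 4, and $r$ grows by at most a factor $3/2$. So (1) yields $g(a',b')\ge g/9$.

Let $r'=\|(a',b')\|$ and $r''=(aa'+bb')/r$. Both numbers are at least $r/2$. The linearization error of $\phi_{FB}$ has absolute value

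$$r'-r''=\frac{(a\Delta b-b\Delta a)^2}{r^2(r'+r'')}\le\frac{2\phi^2\omega^2}{gr^3}\le\frac{2^{5/2}\sqrt g\,\omega^2}{\phi},$$

by (3) and Result 1. The linearization error of $ab$ has absolute value $|uv|\le\omega^2/2$. Since $\lambda/\phi\le\kappa$ and $\bar\lambda\le\kappa\sqrt g$, we obtain (2). $\square$

The inequality $g\ge\bar\lambda\phi$ is the contribution of the penalty term. It bounds $g$ from below in terms of the residual alone, however large $a$ or $b$ may be. For $\lambda=1$, in contrast, $g$ tends to zero along each level curve.

From now on until Section 5, we assume that $\lambda<1$ and that the starting point satisfies the following condition.

**Condition 2.2** *The point $z^0=(x^0,y^0)$ is positive, and one of the following holds:*

*(F) $y^0=Mx^0+q$.*

*(I) $x^0=y^0=\rho e$ with $\rho\ge(1+\|M\|_\infty)/\bar\lambda$, and LCP$(M,q)$ has a solution $z^*$ with $\|z^*\|_\infty\le\rho$.*

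Let $R^0=R(z^0)$ and $\Phi^0=\Phi_\lambda(z^0)$, and define

$$\mu:=\min_i\Phi_i^0,\qquad\Gamma:=\frac{\max_i\Phi^0_i}{\mu},\qquad\vartheta:=\begin{cases}\sqrt{n\Gamma}&\text{in case (F)},\\ n&\text{in case (I)}.\end{cases}$$

In case (I) we have $\Gamma=1$ and

$$\|R^0\|_\infty\le(1+\|M\|_\infty)\rho\le\bar\lambda\rho^2\le\mu\le2\bar\lambda\rho^2.\tag{4}$$

In both cases, therefore, $\|H_\lambda(z^0)\|_\infty=\Gamma\mu$ and $e^T\Phi^0\le\vartheta^2\mu$.

For $\tau\in(0,1]$, we call $z$ *$\tau$-admissible* if

$$R(z)=\tau R^0\quad\text{and}\quad\tfrac12\tau\Phi^0\le\Phi_\lambda(z)\le2\tau\Phi^0.$$

Such a point is positive, and each $\kappa(\phi_\lambda(x_i,y_i))$ is at most $K(\tau):=\kappa(\tau\mu/2)$. We also put

$$\Lambda(\tau):=1+\frac{\lambda}{\sqrt{\bar\lambda\mu\tau}},\qquad\text{so that}\qquad K(\tau)\sqrt{\tau\mu/\bar\lambda}\le2\Lambda(\tau).\tag{5}$$

For $z>0$, let $\phi_i,\phi_{a,i},\phi_{b,i},g_i$ be the values at $(x_i,y_i)$. We measure steps $s=(s^x,s^y)$ and vectors $h\in\mathbb R^n$ by

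$$\|s\|_z^2:=\sum_i\frac{(\phi_{a,i}s^x_i)^2+(\phi_{b,i}s^y_i)^2}{g_i},\qquad|h|_z^2:=\sum_i\frac{h_i^2}{g_i}.$$

**Lemma 2.3** *Let $z$ be $\tau$-admissible, $K=K(\tau)$ and $\Lambda=\Lambda(\tau)$.*

1. *In case (I), $x^Ty\le4n\tau\rho^2$ and $\|z\|_1\le5n\rho$.*
2. *Both $K|\Phi_\lambda(z)|_z$ and $K|\tau\Phi^0|_z$ are at most $3\vartheta\Lambda$.*
3. *$H_\lambda'(z)$ is nonsingular. If $t\ge0$ and $H'_\lambda(z)s=(-t\tau R^0,h)$, then $K\|s\|_z\le K|h|_z+48t\vartheta\Lambda$.*

**Proof.** Result 1: By (4), $x^Ty\le e^T\Phi_\lambda(z)/\bar\lambda\le4n\tau\rho^2$. The point $\bar z=\tau z^0+(1-\tau)z^*$ satisfies $R(\bar z)=R(z)$, all its components are at least $\tau\rho$, and $\bar x_i\bar y_i\le\tau\rho^2$. Monotonicity gives $(x-\bar x)^T(y-\bar y)\ge0$. Hence $\tau\rho\|z\|_1\le x^Ty+\bar x^T\bar y\le5n\tau\rho^2$.

Result 2: Since $g_i\ge\bar\lambda\phi_i$, both $|\Phi_\lambda(z)|_z^2$ and $|\tau\Phi^0|_z^2$ are at most $2\tau e^T\Phi^0/\bar\lambda\le2\vartheta^2\tau\mu/\bar\lambda$. Now apply (5).

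Result 3: Suppose first that $s^y=Ms^x$. Then

$$|\Phi_\lambda'(z)s|_z^2=\|s\|_z^2+2(s^x)^Ts^y\ge\|s\|_z^2.\tag{6}$$

This proves nonsingularity and settles case (F).

In case (I), let $w=z^0-z^*$, so that $R^0=w^y-Mw^x$. We can apply (6) to $s+t\tau w$. Since $|\Phi'_\lambda(z)w|_z\le\sqrt2\|w\|_z$, this gives

$$\|s\|_z\le|h|_z+(1+\sqrt2)\,t\tau\|w\|_z.$$

The components of $w$ lie in $[0,\rho]$, and $g_i\ge\bar\lambda\tau\mu/2$. Furthermore,

$$\sum_i(\phi_{a,i}+\phi_{b,i})\le2n\lambda+\bar\lambda\|z\|_1\le7n\bar\lambda\rho.$$

Together with (4), these facts give $\tau\|w\|_z\le7\sqrt2\,n\sqrt{\tau\mu/\bar\lambda}$. The claim follows from (5) and $(1+\sqrt2)7\sqrt2\le24$. $\square$

## 3 Newton Methods and Iteration Bounds

Our first method uses the plain Newton direction. Its stepsize test compares each component of $\Phi_\lambda$ with its linear prediction. The tolerances are

$$\eta_k:=\frac1{3(k+3)\ln^2(k+3)},\qquad\text{for which}\qquad\sum_{k\ge0}\eta_k\le\frac1{3\ln2}<\frac12.$$

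**Algorithm 3.1** *(Damped Newton Method)*

(S.0) Choose $z^0>0$ and $\varepsilon\ge0$. Set $\tau_0=1$ and $k=0$.

(S.1) If $\|H_\lambda(z^k)\|_\infty\le\varepsilon$, stop.

(S.2) Solve $H'_\lambda(z^k)d^k=-H_\lambda(z^k)$, and put $s(t)=td^k$.

(S.3) Let $t_k$ be the first of the numbers $t=1/(1+2^\ell\tau_k)$, $\ell=0,1,\dots$, such that, componentwise,
$$|\Phi_\lambda(z^k+s(t))-(1-t)\Phi_\lambda(z^k)|\le\eta_k(1-t)\Phi_\lambda(z^k).$$

(S.4) Set $z^{k+1}=z^k+s(t_k)$ and $\tau_{k+1}=(1-t_k)\tau_k$, increase $k$, and go to (S.1).

The second method also corrects the deviation from the Newton path $H_\lambda(z)=\tau H_\lambda(z^0)$. We measure this deviation by

$$\delta(z,\tau):=K(\tau)\,|\Phi_\lambda(z)-\tau\Phi^0|_z.$$

**Algorithm 3.2** *(Corrected Newton Method)* Proceed as in Algorithm 3.1, with the following two changes.

(S.2) Define $s(t)$ by $H'_\lambda(z^k)s(t)=(1-t)\tau_kH_\lambda(z^0)-H_\lambda(z^k)$.

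(S.3) Use the same trial values of $t$, and accept the first one with $z^k+s(t)>0$ and $\delta(z^k+s(t),(1-t)\tau_k)\le1/100$.

Since $s(t)$ is affine in $t$, each method needs one matrix factorization per iteration.

**Lemma 3.3** *Both algorithms are well defined, and $z^k$ is $\tau_k$-admissible. The stepsizes satisfy*

$$t_k\ge\frac{\sqrt{\eta_k}}{408\,\vartheta\Lambda(\tau_k)}\quad\text{in Algorithm 3.1},\qquad t_k\ge\frac1{10200\,\vartheta\Lambda(\tau_k)}\quad\text{in Algorithm 3.2}.$$

**Proof.** We use induction on $k$ and drop this index. The relation $R(z)=\tau R^0$ is preserved because $R$ is affine. The first trial value of $t$ is at least $1/2$, and each further one is at least half of its predecessor. It therefore suffices to show that accepted points are admissible and that every $t>0$ up to twice the stated bound is accepted.

Algorithm 3.1: Accepted points are admissible since $\prod(1+\eta_k)\le2$ and $\prod(1-\eta_k)\ge1/2$. Let $t\le\sqrt\eta/(204\vartheta\Lambda)$. Lemma 2.3 gives $K\|td\|_z\le51t\vartheta\Lambda\le\sqrt\eta/4$. By (2) and $\sqrt{g_i}\le K\phi_i$, the linearization error in component $i$ is at most $\frac7{16}\eta\phi_i\le\eta(1-t)\phi_i$. So $t$ is accepted.

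Algorithm 3.2: At every positive point we have $\sqrt{g_i}\le\phi_i\kappa(\phi_i)\le K(\tau)\max\{\phi_i,\tau\mu/2\}$. Thus $\delta(z,\tau)\le1/100$ implies $|\phi_i-\tau\Phi_i^0|\le\max\{\phi_i,\tau\mu/2\}/100$. This excludes $\phi_i<\tau\mu/2$, and so

$$|\phi_i-\tau\Phi^0_i|\le\phi_i/100\quad\text{for all }i.\tag{7}$$

Hence accepted points are admissible.

Now let $t\le1/(5100\vartheta\Lambda)$ and $s=s(t)$. Lemma 2.3 gives

$$K\|s\|_z\le\delta(z,\tau)+51t\vartheta\Lambda\le1/50.$$

The vector $E=\Phi_\lambda(z+s)-(1-t)\tau\Phi^0$ is the linearization error of $\Phi_\lambda$. By Proposition 2.1, $z+s>0$ and $|E|_{z+s}\le3|E|_z\le21K\|s\|_z^2$. Since $K((1-t)\tau)\le K/(1-t)$, we conclude that

$$\delta(z+s,(1-t)\tau)\le\frac{21}{2500(1-t)}\le\frac1{100}.\qquad\square$$

**Theorem 3.4** *Let $M$ be monotone, let $\lambda\in(0,1)$, and let Condition 2.2 hold. For $\tau\in(0,1]$, put*

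$$L(\tau):=\vartheta\Big(1+\ln\frac1\tau+\frac{\lambda}{\sqrt{\bar\lambda\mu\tau}}\Big).$$

*The number of iterates with $\tau_k>\tau$ is $O(L(\tau))$ for Algorithm 3.2 and $O(L(\tau)^2\ln^2(2L(\tau)))$ for Algorithm 3.1.*

**Proof.** Let $\tau_N>\tau$. Since $\Lambda$ is decreasing and $t_k\le\ln(\tau_k/\tau_{k+1})$, we have

$$\sum_{k<N}t_k\Lambda(\tau_k)\le\int_\tau^1\Lambda(\xi)\,\frac{d\xi}{\xi}\le\frac{2L(\tau)}\vartheta.$$

Lemma 3.3 now gives $N=O(L(\tau))$ for Algorithm 3.2 and $N\sqrt{\eta_N}=O(L(\tau))$ for Algorithm 3.1. Solving the latter relation for $N$ completes the proof. $\square$

Admissibility implies $\|H_\lambda(z^k)\|_\infty\le2\tau_k\Gamma\mu$. Taking $\tau=\varepsilon/(2\Gamma\mu)$, we obtain the following bound.

**Corollary 3.5** *Under the assumptions of Theorem 3.4, let $0<\varepsilon\le\|H_\lambda(z^0)\|_\infty$ and*

$$L:=\vartheta\Big(1+\ln\frac{\|H_\lambda(z^0)\|_\infty}{\varepsilon}+\lambda\sqrt{\frac{\Gamma}{(1-\lambda)\varepsilon}}\Big).$$

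*Then Algorithm 3.2 stops after $O(L)$ iterations, and Algorithm 3.1 stops after $O(L^2\ln^2(2L))$ iterations.*

We next check that the componentwise test retains fast local convergence. Put

$$I(z):=\{i\mid x_i>y_i\}.$$

We call a solution $z^*$ *nondegenerate* if $x^*+y^*>0$ and $M_{II}$ is nonsingular for $I=I(z^*)$. Such a solution is unique. Indeed, by monotonicity any solution $z$ satisfies $x^Ty^*+y^Tx^*\le0$, so $y_i=0$ for $i\in I$ and $x_i=0$ for $i\notin I$. These equations determine $z$. In particular, $z^*$ is obtained from $I(z^*)$ by solving one linear system.

**Proposition 3.6** *In addition to the assumptions of Theorem 3.4, suppose that there is a nondegenerate solution $z^*$. Then Algorithm 3.1 with $\varepsilon=0$ converges to $z^*$, and $\tau_{k+1}\le\tau_k^{2-o(1)}$.*

**Proof.** By Theorem 3.4, $\tau_k\to0$. The iterates are bounded. In case (I) this is Lemma 2.3, and in case (F) it follows from $(x^k-x^0)^T(y^k-y^0)\ge0$ and the boundedness of $(x^k)^Ty^k$. Hence $z^k\to z^*$.

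The function $\lambda\phi_{FB}(a,b)+\bar\lambda ab$ is smooth near each $(x_i^*,y_i^*)$, and it equals $\phi_\lambda$ at all nearby points where it is positive. By nondegeneracy, $H'_\lambda(z^k)$ has a nonsingular limit, so $\|d^k\|/\tau_k$ is bounded. Taylor's theorem now gives a problem-dependent $C\ge1$ such that, for large $k$, the test in (S.3) holds whenever $Ct^2\tau_k\le\eta_k(1-t)$.

It follows first that $t_k/\sqrt{\eta_k}$ is bounded away from zero. Hence $\ln(1/\tau_k)\ge k^{1/3}$ for large $k$, and $1/\eta_k=\tau_k^{-o(1)}$. Secondly, the trial values of $1-t$ start below $\tau_k$ and at most double in each trial. Therefore $1-t_k\le2C\tau_k/\eta_k$. $\square$

## 4 Smoothed Complexity

In this section we perturb $q$ and leave $M$ unchanged, so that monotonicity and sparsity are preserved. For an infinite sequence of iterates, let $k^*$ be the smallest index such that

$$I(z^k)=I(z^*)\quad\text{for all }k\ge k^*.$$

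From this index on, one linear system yields the exact solution.

Let $\mathcal Q$ be the set of all $q$ for which LCP$(M,q)$ has a nondegenerate solution, denoted by $z^*(q)$. Almost every solvable $q$ belongs to $\mathcal Q$. Indeed, suppose that $q$ lies in no proper subspace spanned by columns of the identity matrix and of $M$. Then the at most $n$ columns that occur in $q=y^*-Mx^*$ must form a basis.

We also use the fact that a feasible monotone LCP is solvable [4, Theorem 3.1.2]. It shows that if $q$ is solvable and $h\ge0$, then so are $q+he_i$ and $q-hMe_i$.

For $\alpha>0$, we say that $q\in\mathcal Q$ has *margin* $\alpha$ if, for each $i$, the vectors $q+\alpha e_i$ and $q-\alpha Me_i$ belong to $\mathcal Q$ and

$$x_i^*(q)>0\ \Longrightarrow\ x_i^*(q+\alpha e_i)\ge\alpha,\qquad y_i^*(q)>0\ \Longrightarrow\ y_i^*(q-\alpha Me_i)\ge\alpha.$$

**Lemma 4.1** *Let $q$ have independent Gaussian components with arbitrary means and variance $\sigma^2$. The probability that LCP$(M,q)$ is solvable but $q$ does not have margin $\alpha$ is at most $n\alpha(1+\|M\|)/\sigma$.*

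**Proof.** Let $q,q'\in\mathcal Q$ have the solutions $z,z'$, and let $h>0$. Note that $(x-x')^T(y-y')\le0$. If $q'=q+he_i$, then $y-y'+he_i=M(x-x')$, and monotonicity gives $x_i'\le x_i$. If $q'=q-hMe_i$, then $y-y'=M(x-x'+he_i)$, and monotonicity gives $y'_i\le y_i$. Together with uniqueness, this yields the following facts, valid within $\mathcal Q$:

- In the direction $e_i$, $x_i^*$ is nonincreasing. Once $y_i^*$ is positive, it grows with slope one.
- In the direction $-Me_i$, $y_i^*$ is nonincreasing. Once $x_i^*$ is positive, it grows with slope one.

Up to a null set, a solvable $q$ without margin $\alpha$ lies, for some $i$, in one of the four sets given by

$$x_i^*(q)>0=x_i^*(q+\alpha e_i),\qquad 0<y_i^*(q-\alpha Me_i)<\alpha,$$

$$y_i^*(q)>0=y_i^*(q-\alpha Me_i),\qquad 0<x_i^*(q+\alpha e_i)<\alpha.$$

Here all arguments are required to be in $\mathcal Q$. By the facts above, the first two sets meet each line $h\mapsto\hat q+he_i$ in a set of parameters of diameter at most $\alpha$. The same holds for the last two sets and the lines $h\mapsto\hat q-hMe_i$. (These two sets are empty if $Me_i=0$.)

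Conditioned on such a line, $q$ has density at most $1/(\sqrt{2\pi}\sigma)$ with respect to length. The total probability is therefore at most $2n\alpha(1+\|M\|)/(\sqrt{2\pi}\sigma)$. $\square$

**Lemma 4.2** *Suppose that case (I) holds, that $q$ has margin $\alpha\le1$, and that the solutions for all $q+\alpha e_i$ and $q-\alpha Me_i$ have components at most $\rho$. If $z$ is $\tau$-admissible with $\tau\le\alpha^2/(40n\rho^2)$, then $I(z)=I(z^*(q))$.*

**Proof.** Let $x_i^*(q)>0$, and put $\bar z=\tau z^0+(1-\tau)z^*(q+\alpha e_i)$ and $\alpha'=(1-\tau)\alpha$. Then

$$\bar x_i\ge\alpha',\qquad\bar x^T\bar y\le n\tau\rho^2,\qquad y-\bar y+\alpha'e_i=M(x-\bar x).$$

By monotonicity and Result 1 of Lemma 2.3,

$$0\le(x-\bar x)^T(y-\bar y)+\alpha'(x_i-\bar x_i)\le\frac{\alpha^2}8+\alpha'(x_i-\alpha').$$

Since $\tau\le1/40$, we get $x_i>\alpha/2$. As $x_iy_i\le\alpha^2/8$, it follows that $y_i<x_i$.

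If $y_i^*(q)>0$, we define $\bar z$ with $z^*(q-\alpha Me_i)$ instead. Then $y-\bar y=M(x-\bar x+\alpha'e_i)$, and the same calculation gives $y_i>\alpha/2>x_i$. $\square$

Let $\chi(M)$ be a number such that every solvable LCP$(M,q)$ has a solution with $\|z\|_\infty\le\chi(M)\|q\|_\infty$. For rational $M$, Cramer's rule applied to basic solutions gives an explicit choice whose logarithm is polynomial in the encoding length of $M$.

**Theorem 4.3** *Let $M$ be monotone, $\lambda,p\in(0,1)$ and $\sigma\in(0,1]$. Let $q$ have independent Gaussian components with arbitrary means and variance $\sigma^2$. Run the algorithms with $\varepsilon=0$ from $x^0=y^0=\rho e$, where*

$$\rho\ge\max\Big\{\chi(M)(1+\|q\|_\infty),\ \frac{1+\|M\|_\infty}{1-\lambda}\Big\},$$

*and put*

$$S:=n\ln\rho+\frac{n^{5/2}(1+\|M\|)}{(1-\lambda)\,p\,\sigma}.$$

*With probability at least $1-p$, either LCP$(M,q)$ has no solution, or it has a nondegenerate solution and*

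$$k^*=O(S)\ \text{ for Algorithm 3.2},\qquad k^*=O(S^2\ln^2(2S))\ \text{ for Algorithm 3.1}.$$

**Proof.** Let $\alpha=p\sigma/(n(1+\|M\|))$. By Lemma 4.1, except with probability $p$, the problem is unsolvable or $q$ has margin $\alpha$. Consider the second case. The vectors $q+\alpha e_i$ and $q-\alpha Me_i$ are within distance one of $q$. So the choice of $\rho$ ensures case (I) and the assumptions of Lemma 4.2.

Hence $k^*$ is at most the number of iterates with $\tau_k>\tau:=\alpha^2/(40n\rho^2)$. By (4), $\bar\lambda\mu\tau\ge\bar\lambda^2\alpha^2/(40n)$, and so $L(\tau)=O(S)$. Now apply Theorem 3.4. $\square$

This is a polynomial smoothed bound in the tail-probability sense of [1]. The penalty term enters twice. It gives the stepsizes through (1), and it bounds the gap $x^Ty$ in Lemma 4.2.

## 5 Lower Bounds

We now allow other NCP-functions and much more general steps. For an NCP-function $\phi$, let $H$ be defined like $H_\lambda$.

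**Definition 5.1** *A locally Lipschitz NCP-function $\phi$ is of minimum type, with constant $C\ge1$, if the following hold for all $(a,b)\in\mathbb R^2$ and $(v_a,v_b)\in\partial\phi(a,b)$:*

1. *$|\min\{a,b\}|\le C|\phi(a,b)|$. If $(a,b)\in[0,1]^2$, then also $|\phi(a,b)|\le C\min\{a,b\}$.*
2. *$|v_aa+v_bb|\le C|\phi(a,b)|$.*
3. *If $a>b$, then $v_b\ge1/C$ and $0\le v_a\le Cv_b$. The symmetric statement holds if $b>a$.*

The minimum function is of this type with $C=1$. So is $\phi_\lambda$ for $0<\lambda\le1$, with $C=4/\lambda$. For the first property, use $|\phi_{FB}|\ge(2-\sqrt2)|\min|$ from [17], and note that $\phi_{FB}$ and $ab$ are at most $\min\{a,b\}$ on $[0,1]^2$. The second follows from $v_aa+v_bb=\lambda\phi_{FB}(a,b)+2\bar\lambda a_+b_+$. For the third, $a>b$ implies $v_b\ge\lambda(1-1/\sqrt2)$ and $0\le v_a\le v_b$.

We call $z^0,\dots,z^N$ a *Newton-type sequence of level $B$* if $\|H(z^k)\|_\infty\le B$ for all $k$ and if, for all $k<N$ and all $i$, some $(v_a,v_b)\in\partial\phi(x_i^k,y_i^k)$ satisfies

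$$|\phi(x_i^k,y_i^k)+v_a(x_i^{k+1}-x_i^k)+v_b(y_i^{k+1}-y_i^k)|\le B.$$

For $B=\|H(z^0)\|$, this covers damped Newton and Levenberg-Marquardt steps with any line search, monotone or not, that keeps $\|H(z^k)\|\le\|H(z^0)\|$. Methods that work with $x$ alone are included by setting $y^k=Mx^k+q$.

Put $W:=4C^2B$. At a given iterate, we say that index $i$ is in the *$x$-state* if $x_i>W$, in the *$y$-state* if $y_i>W$, and *neutral* otherwise. Since $|\min\{x_i,y_i\}|\le CB$, these cases are mutually exclusive, and all components are at least $-W$.

**Lemma 5.2** *In a Newton-type sequence of level $B$ for a function of minimum type, an index cannot pass between the $x$-state and the $y$-state without being neutral at some intermediate iterate.*

**Proof.** Let $(a,b)$ and $(a',b')$ be consecutive values of $(x_i,y_i)$, with $a>W$. Then $a>b$. By Property 2 of Definition 5.1, $|v_aa'+v_bb'|\le(2+C)B$. Since $a'\ge-CB$, Property 3 gives

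$$b'\le C(2+C)B+C^2B\le W.$$

So the $y$-state cannot follow the $x$-state directly. The other direction is symmetric. $\square$

We next construct problems that force many changes of state. Let $n=m+1$ with $m\ge2$, and number the indices $0,\dots,m$. Choose $\gamma>0$ and $0<d_1\le\dots\le d_m\le1$, set $d_0=-\gamma$, and define

$$M_{jj}=d_j^2,\qquad M_{jl}=2d_jd_l\quad(l<j),\qquad M_{jl}=0\quad(l>j).\tag{8}$$

This is a $P$-matrix, and it is monotone because $x^TMx=(d^Tx)^2$. Put $W_j=W/d_j$, and let $A_1,\dots,A_m$ satisfy

$$A_j>8W_j\quad(j\le m),\qquad A_{j+1}\le A_j/2-4W_j\quad(j<m).\tag{9}$$

Finally, let $Q_j=\frac12\sum_{l=j}^mA_l$, so that $A_j/2\le Q_j\le A_j$, and put $\bar q_j=d_jQ_j$ for $j\ge1$. The component $\bar q_0$ is still free.

**Lemma 5.3** *Let $\|q-\bar q\|_\infty\le B$, and consider a Newton-type sequence of level $B$ for LCP$(M,q)$ and a function of minimum type with constant $C$. Suppose that $\gamma x_0\le A_1/16$ at one iterate and $\gamma x_0\ge2A_1$ at another. Then index $m$ passes at least $2^{m-2}$ times between the $x$-state and the $y$-state. In particular, the sequence has at least $2^{m-1}$ steps.*

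**Proof.** For $j\ge1$, let $X_j=d_jx_j$, $Y_j=y_j/d_j$ and $u_j=Y_j-X_j$. At every iterate, $\|y-Mx-\bar q\|_\infty\le2B\le W$. Dividing row $j$ by $d_j$ and subtracting consecutive rows, we obtain

$$|u_1-Q_1+2\gamma x_0|\le W_1,\qquad|u_{j+1}-(X_j+Y_j)+A_j/2|\le2W_j.\tag{10}$$

We always have $X_j,Y_j\ge-W_j$. Hence $u_j>2W_j$ implies the $y$-state, and $u_j<-2W_j$ implies the $x$-state. Moreover, $X_j+Y_j\ge|u_j|-2W_j$ at every iterate, while $X_j+Y_j\le2W_j$ if $j$ is neutral. By (9) and (10), for $j<m$,

$$|u_j|\ge A_j\ \Longrightarrow\ u_{j+1}\ge A_{j+1},\qquad j\text{ neutral}\ \Longrightarrow\ u_{j+1}\le-A_{j+1}.\tag{11}$$

Say that $j$ has $\ell$ *alternations* if there is a subsequence of $\ell+1$ iterates along which $u_j$ is alternately at least $A_j$ and at most $-A_j$, in either order. By Lemma 5.2, $j$ is then neutral somewhere between any two consecutive members of this subsequence. So (11) shows that $j+1$ has $2\ell$ alternations.

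At the two iterates in the hypothesis, (10) gives $u_1\ge3A_1/8-W_1>2W_1$ and $u_1\le-A_1$, respectively. Index 1 is thus neutral in between, and by (11) index 2 has one alternation. By induction, index $m$ has $2^{m-2}$ alternations. Each of them takes at least two steps. $\square$

Our first application concerns the dependence on $\varepsilon$.

**Theorem 5.4** *Let $\phi$ be of minimum type with constant $C$, and put $c=1/(128C^2)$. Let $\nu\ge64C^2$ and $0<\varepsilon\le(c/\nu)^2$. Then there are a monotone LCP of dimension $n\le\log_2(1/\varepsilon)$, with all data in $[-2,2]$, and a strictly feasible point $z^0\in(0,1]^{2n}$ such that:*

1. *$\min\{x_i^0,y_i^0\}=64C\varepsilon$ for all $i$, and $\|H(z^0)\|_\infty\le64C^2\varepsilon$.*
2. *Every Newton-type sequence of level $\nu\varepsilon$ that starts at $z^0$ needs at least $c/(\nu\sqrt\varepsilon)$ steps to reach $\|H\|_\infty\le\varepsilon$.*

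**Proof.** We take $B=\nu\varepsilon$, $\gamma=8\sqrt{C\varepsilon}$, $d_1=\dots=d_m=1$, $\bar q_0=0$ and $q=\bar q$. Let $A_1=\gamma/2$ and $A_{j+1}=A_j/2-4W$, and let $m$ be the largest integer with

$$2^m\le\frac{A_1}{8W}=\frac1{8C^{3/2}\nu\sqrt\varepsilon}.$$

Then $m\ge2$ and $n=m+1\le\log_2(1/\varepsilon)$. Condition (9) holds because $A_j+8W=2^{1-j}(A_1+8W)$.

Result 1: Put $x_0^0=1$ and $y_0^0=\gamma^2$. For $j=1,\dots,m$, row $j$ of $y=Mx+q$ prescribes $u_j=y_j^0-x_j^0$ in terms of the earlier components. We fix the pair by requiring $\min\{x_j^0,y_j^0\}=\gamma^2$. Then $|u_1|\le2\gamma$, and

$$u_{j+1}=|u_j|+2\gamma^2-A_j/2\in[-A_j/2,\,|u_j|],$$

since $\gamma^2\le W$. So these components are at most $2\gamma+\gamma^2\le1$. The bound on $H(z^0)$ follows from Property 1 of Definition 5.1.

Result 2: At the start, $\gamma x_0=2A_1$. If $\|H(z)\|_\infty\le\varepsilon$, then $\min\{x_0,y_0\}\le C\varepsilon$ and $|y_0-\gamma^2x_0|\le\varepsilon$. Hence $\gamma^2x_0\le2C\varepsilon=\gamma^2/32$, that is, $\gamma x_0\le A_1/16$. By Lemma 5.3, the number of steps is at least $2^{m-1}\ge A_1/(32W)\ge c/(\nu\sqrt\varepsilon)$. $\square$

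For fixed $\lambda<1$, this starting point satisfies case (F) with $\Gamma$ bounded independently of $\varepsilon$. Algorithm 3.2 therefore needs $O(\sqrt{n/\varepsilon})$ iterations on these problems, with a constant depending on $\lambda$ and $C$. The lower bound matches this up to a factor $\sqrt{\log(1/\varepsilon)}$. Line searches on the Euclidean norm of $H$ are covered by $\nu=64C^2\sqrt{\log_2(1/\varepsilon)}$, at the cost of one more such factor. Thus no function of minimum type gives these methods a bound of the form $\mathrm{poly}(n)\,\varepsilon^{-\theta}$ with $\theta<1/2$.

Our second application shows what happens without the penalty term. Note that Algorithms 3.1 and 3.2 also make sense for $\lambda=1$.

**Theorem 5.5** *There is an absolute constant $c>0$ with the following property. For every $n\ge3$ there are a monotone $P$-matrix $M$ with $\|M\|,\|M\|_\infty\le2$ and $\chi(M)\le2^{O(n)}$, and a vector $\hat q$ with $\|\hat q\|_\infty\le1$, such that the statements below hold whenever $\|q-\hat q\|_\infty\le c$ and $\rho\ge2$.*

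*Let $\lambda=1$ and $x^0=y^0=\rho e$. Generate $\{z^k\}$ by Algorithm 3.1, by Algorithm 3.2, or by damped Newton steps with arbitrary $t_k\in(0,1)$ that keep the iterates positive. Then:*

1. *$\|H_1(z^k)\|_\infty>c$ for all $k<2^{n-2}$.*
2. *If $H_1(z^k)\to0$, then $k^*\ge2^{n-3}$.*

**Proof.** We use (8) with $C=4$ and $B=64$, so that $W=4096$, and with

$$d_j=4^{j-m},\qquad A_j=16W_j,\qquad\gamma=\frac1{4A_1},\qquad\bar q_0=-1.$$

Condition (9) holds, and $\|\bar q\|_\infty\le16W$. Summing geometric series shows that the absolute row sums and the Frobenius norm of $M$ are at most 2. For any $q$, forward substitution shows that the solution satisfies $\gamma^2x_0\le\|q\|_\infty$ and $d_j^2x_j\le\|q\|_\infty+2\gamma d_jx_0$. Since $\gamma\le d_1$, we may take $\chi(M)=7/\gamma^2=2^{O(n)}$.

Put $\hat q=\bar q/(16W)$ and $c=1/(64W)$. Because $\phi_{FB}$ is positively homogeneous, we may multiply $q$ and all iterates by $16W$. After this rescaling, $\|q-\bar q\|_\infty\le1/4$, $\rho\ge32W$, and the residual threshold is $1/4$. Moreover,

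$$\|R^0\|_\infty\le4\rho,\qquad R_0^0=(1-\gamma^2)\rho-q_0\ge0.99\rho.$$

Let $\tau_k=\prod_{j<k}(1-t_j)$. All sequences in question satisfy $R(z^k)=\tau_kR^0$ and

$$0<\Phi_1(z^k)\le0.6\,\tau_k\rho e,\qquad0<\Phi_1(z^k)+\Phi_1'(z^k)(z^{k+1}-z^k)\le0.6\,\tau_{k+1}\rho e.\tag{12}$$

For damped Newton steps, this follows from $\Phi^0=(2-\sqrt2)\rho e$ and the concavity of $\phi_{FB}$. For Algorithm 3.2, it follows from the definition of $s(t)$ and from (7), whose proof is valid for $\lambda=1$.

Suppose that $\|H_1(z^N)\|_\infty\le1/4$. Then $0.99\tau_N\rho\le1/4$, so there is a first index $\bar k$ with $\tau_{\bar k}\rho<16$, and $1\le\bar k\le N$. By (12), $z^{\bar k},\dots,z^N$ is a Newton-type sequence of level 64.

We claim that $x_0^{\bar k}$ is small. For $k=\bar k-1$ we have

$$y_0^k=\gamma^2x_0^k+q_0+\tau_kR_0^0\ge0.99\tau_k\rho-\tfrac54\ge0.9\tau_k\rho.$$

If $x_0^k>2y_0^k$, then $\phi_{FB}(x_0^k,y_0^k)\ge(3-\sqrt5)y_0^k>0.6\tau_k\rho$, contrary to (12). Hence $x_0^k\le2y_0^k$, and the derivative $f_a$ of $\phi_{FB}$ at $(x_0^k,y_0^k)$ is at least $1-2/\sqrt5>0.1$. By homogeneity, the second relation in (12) gives

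$$f_ax_0^{\bar k}+f_by_0^{\bar k}\le0.6\,\tau_{\bar k}\rho.$$

Therefore $x_0^{\bar k}\le96$, and $\gamma x_0^{\bar k}\le A_1/16$.

At the last iterate, on the other hand, $\gamma^2x_0^N=y_0^N-q_0-R_0(z^N)\ge1/2$, that is, $\gamma x_0^N\ge2A_1$. Lemma 5.3 yields $N\ge2^{n-2}$, which is Result 1. It also shows that $I(z^k)$ changes at least $2^{n-3}$ times, which gives Result 2. $\square$

To compare the two functions on these problems, fix $\lambda<1$, for instance $\lambda=0.95$, and take $\rho=2^{O(n)}$ as in Theorem 4.3. By Corollary 3.5, Algorithm 3.2 reaches $\|H_\lambda\|_\infty\le\lambda c$, and hence $\|H_1\|_\infty\le c$, in $O(n^2)$ iterations. Algorithm 3.1 does so in $O(n^4\log^2n)$ iterations. Here the constants depend on $\lambda$. With $\lambda=1$ and the same starting point, both need at least $2^{n-2}$ iterations.

Gaussian noise with $\sigma=c/(4\sqrt{\ln n})$ leaves $\|q-\hat q\|_\infty\le c$ with probability at least $1-2n^{-7}$. The separation therefore persists in the smoothed model.

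## 6 Final Remarks

For monotone linear problems, the term $a_+b_+$ changes the complexity of the Newton methods studied here. With any fixed positive weight on it, the size of the solution enters the iteration bound only through a logarithm, and the corrected method has the best exponent of $1/\varepsilon$ that a function of minimum type allows. With weight zero, exponentially many iterations may be needed even after $q$ is perturbed. This gives a rigorous form to the advantage observed in [3], although for a different stepsize rule.

Some condition on the starting point is necessary. Carry out the construction of Theorem 5.5 with $C=4/\lambda$, and start LCP$(M,\bar q)$ at $(x,y)=(0,\bar q)$, where $\|H_\lambda\|=2\lambda$. Any point with $\|H_\lambda\|_\infty\le1/(4C)$ has $\gamma^2x_0\ge1/2$. By Lemma 5.3, a Newton-type sequence of level 64 then needs $2^{n-2}$ steps to reach such a point, even for the penalized function.

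We do not know whether the plain Newton direction can attain the exponent $1/2$ without the correction term. We also do not know the best exponent of $1/\sigma$ in Theorem 4.3, or whether similar bounds hold for a natural class of nonlinear monotone problems.
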